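# Hardness of the floating body just beyond convex measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The floating body of a distribution, a superlevel set of its Tukey depth, is a multidimensional substitute for the interval between two quantiles. Anderson and Rademacher showed that approximate membership in it can be decided in polynomial time for symmetric log-concave distributions. We ask how far log-concavity can be relaxed along the scale of densities $V^{-\beta}$ on $\mathbb R^n$, with $V$ even and convex. For every $n\ge2$, every $\beta<n$, every quantile level in $(1/2,1)$ and all small enough $\epsilon$, we show that a statistical query algorithm with tolerance $\tau$ needs $\tau^2\epsilon^{-n/9}$ queries to decide membership with accuracy $\epsilon$. The range $\beta<n$ is best possible. For $\beta=n-n^\delta$, with any fixed $\delta\in(0,1)$, we show that it is NP-hard to tell depth near $0$ from depth near $1/2$, and to approximate the floating body within some power of $n$.

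## 1 Introduction

Quantiles describe the spread of a distribution without moments and with little sensitivity to outliers. In several dimensions this role is played by the halfspace depth $\mathrm{HD}(x;X)$, the infimum of $\mathbb P(X\in H)$ over closed halfspaces $H$ containing $x$ [Tuk75]. Depth is intractable for arbitrary datasets [JP78]. Anderson and Rademacher [AR19] showed that the difficulty disappears when the data come from a symmetric log-concave distribution, because the quantile of $\langle X,\theta\rangle$ is then a convex function of $\theta$.

One may hope that their conclusion survives under a weaker shape assumption, such as symmetry and unimodality, or at least that it degrades gradually as the assumption is weakened. We show that it fails abruptly.

**The floating body.** The superlevel sets of depth are essentially the convex floating bodies of [SW90]; see [NSW18].

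**Definition 1.** *For a random variable $Y$ let $Q_q(Y)=\inf\{t:\mathbb P(Y\le t)\ge q\}$. For a random vector $X\in\mathbb R^n$ and $q\in(1/2,1)$, the floating body is*
$$\Phi_qX=\{x:\langle x,\theta\rangle\le Q_q(\langle X,\theta\rangle)\text{ for all }\theta\}.$$

We weaken log-concavity along the standard scale.

**Definition 2.** *For $\beta>0$, the class $\mathcal C_{n,\beta}$ consists of the distributions on $\mathbb R^n$ with density proportional to $V^{-\beta}$, where $V:\mathbb R^n\to(0,\infty]$ is even and convex.*

These classes grow as $\beta$ decreases. Each contains all symmetric log-concave densities, and all their densities have symmetric convex superlevel sets. The value $\beta=n$ gives the symmetric *convex measures* of Borell [Bor75]. The value $\beta=n+1$ gives the symmetric $(-1)$-concave measures. As [AR19] points out, Bobkov [Bob10] extended to this last class the convexity of quantiles due to Meyer, Reisner and Ball [MR91].

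**Our contributions.** We prove two lower bounds.

The first is unconditional and holds for *every* $\beta<n$ (Theorem 9). It concerns statistical query algorithms. The membership algorithm of [AR19] can be run in this model, since it uses its sample only to estimate quantiles of marginals. For fixed $n\ge2$, $\beta<n$ and $q$, and for small $\epsilon$, we show that deciding membership with accuracy $\epsilon$ takes $\tau^2\epsilon^{-n/9}$ queries of tolerance $\tau$. The hard distributions have support and covariance bounds independent of $\epsilon$. Thus exhaustive search over directions is optimal up to a constant factor in the exponent. For $\beta\ge n$, polynomially many queries of inverse polynomial tolerance suffice. So in this model *the complexity jumps from polynomial to $\epsilon^{-\Theta(n)}$ exactly at $\beta=n$.*

The second applies to all algorithms and needs a slightly smaller exponent (Theorem 12). For $\beta=n-n^\delta$, it is NP-hard to distinguish the case where $x$ has depth almost $0$ from the case where even $n^cx$ has depth almost $1/2$, the largest possible value. Under the Exponential Time Hypothesis, depth is already hard to approximate when $n-\beta$ is polylogarithmic in $n$. We do not prove NP-hardness for bounded $n-\beta$.

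The upper bound for $\beta\ge n$ serves only to show that Theorem 9 is sharp, and we do not count it as a contribution. Appendix A proves it by a variant of the classical arguments.

Earlier NP-hardness results for depth and for the related problem of agreement with a halfspace concern finite point sets [JP78, ABSS97, GR09]. For log-concave distributions, Briend, Lugosi and Oliveira [BLO23] prove an exponential lower bound for one algorithm, which tries random directions. We know of no previous NP-hardness result or statistical query lower bound for the depth of symmetric unimodal densities.

Some of our ingredients are standard. Hiding a perturbation along one direction is a familiar source of statistical query bounds [DKS17], as is the orthogonality argument [BFJ+94]. Our encoding of set cover follows [ABSS97]. The new ingredients are the constructions of Sections 4, 5 and 7, which make room for these arguments inside $\mathcal C_{n,\beta}$.

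## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and identify a random vector with its distribution. Directly from the definitions,
$$\mathrm{HD}(x;X)>1-q\implies x\in\Phi_qX\implies \mathrm{HD}(x;X)\ge1-q.\tag{1}$$
If $X$ has an even density and $x\neq0$, then
$$\mathrm{HD}(x;X)=\frac12-\frac12\sup_{\langle x,\theta\rangle=1}\mathbb P(|\langle X,\theta\rangle|\le1).\tag{2}$$

**Algorithmic convexity.** For a convex body $K$, let $K_\epsilon$ be the set of points within distance $\epsilon$ of $K$. Let $K_{-\epsilon}$ be the set of centers of balls of radius $\epsilon$ contained in $K$.

**Definition 3** ([GLS88])**.** *The $\epsilon$-weak membership problem for $K$ is, given a rational point $x$, to assert correctly either that $x\in K_\epsilon$ or that $x\notin K_{-\epsilon}$.*

The running time in [AR19] depends on bounds for the covariance matrix. The following condition ensures that our lower bounds do not come from bad scaling.

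**Definition 4.** *A symmetric random vector $X$ is $R$-conditioned if $\|X\|\le R$ almost surely and $\langle X,\theta\rangle$ has density at most $R$ for every unit vector $\theta$.*

In this case the eigenvalues of $\mathrm{Cov}(X)$ lie in $[1/(12R^2),R^2]$, the depth is $R$-Lipschitz, and $\Phi_qX$ contains the centered ball of radius $(q-1/2)/R$.

**Statistical queries.** We use the model of [Kea98, FGR+17].

**Definition 5.** *A statistical query algorithm with tolerance $\tau$ accesses $X$ only by choosing, adaptively, measurable functions $\phi:\mathbb R^n\to[-1,1]$ and receiving numbers within $\tau$ of $\mathbb E\phi(X)$. It may be randomized. It must succeed with probability at least $2/3$, however the valid answers are chosen.*

## 3 The role of the exponent

This section is an informal guide to the first lower bound. Write points as $(u,z)\in\mathbb R\times\mathbb R^{n-1}$. By (2), computing the depth of $(s,0)$ amounts to maximizing the measure of the slab
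$$S(\theta,s)=\{(u,z):|u+\langle\theta,z\rangle|\le s\}$$
over $\theta\in\mathbb R^{n-1}$. We want a distribution for which many slabs tie, so that a small perturbation can make any one of them the winner. For the perturbation to preserve convexity, $V$ should be strongly convex somewhere. But strong convexity penalizes tilted slabs and breaks the tie, so we need a reward for tilting to compensate.

To get one, let the sublevel sets of $V(u,\cdot)$ slide as $u$ varies. Sliding with velocity $v$ multiplies the volume inside the slab by $1/(1+\langle\theta,v\rangle)$. If the velocities average to zero, this is a second order gain. On the other hand, convexity of $V$ forces us to remove some mass at each level where the velocity changes.

For $\beta=n-1+\alpha$, the gain and the loss in the direction of that change can be brought close to the proportion $\frac1{1+\alpha}:\frac12$. The gain wins precisely when $\beta<n$. The other directions see only a loss, but by treating the coordinates at widely separated scales we obtain a net gain in all directions at once.

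## 4 Slab measure for sliding boxes

In this section we construct the gain. In Sections 4 and 5, $d=n-1\ge1$ and $\beta=d+\alpha$ with $0<\alpha<1$.

The parameters are $L>2$ and $b_1,\dots,b_d>0$. Put $\sigma=1/L$, $t_i=L^{2i}$ for $0\le i\le d+1$, and $T=t_{d+1}$. For $1\le t\le T$ let
$$h_i(t)=\min\{t,\ t_i+\sigma(t-t_i)\},\qquad K_t=\prod_{i=1}^d[-h_i(t),h_i(t)].$$
Let $\nu$ be the measure on $[1,T]$ with density $\beta t^{-\beta-1}$ and an additional atom of mass $T^{-\beta}$ at $T$. Thus $\nu([t,T])=t^{-\beta}$. Put $d\omega=\mathrm{vol}(K_t)\,d\nu$ and
$$v(t)=\sum_{1\le i\le d:\ t_i\le t}b_ie_i-\bar b,$$
where $\bar b\in\mathbb R^d$ is chosen so that $\int v\,d\omega=0$.

Let $\rho_i$ be $(d-1)$-dimensional volume on the two facets $K_{t_i}\cap\{y_i=\pm t_i\}$ (counting measure if $d=1$), multiplied by $\beta t_i^{-\beta-1}b_i^2/(2(1-\sigma))$. Put $\rho=\sum_i\rho_i$. The gain minus the loss will be the matrix
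$$M=\int v(t)v(t)^{\mathsf T}\,d\omega(t)-\int yy^{\mathsf T}\,d\rho(y).$$

**Lemma 6.** *The parameters can be chosen so that $M$ is positive definite.*

*Proof.* Since $\alpha<1$, we can fix $B>1$ with
$$\frac{B}{2(B-1)}<\frac1{1+\alpha}.\tag{3}$$
Let $A_i=2^d\beta\sigma^{i-1}t_i^{-\alpha}$ and define $b_i$ by $b_i^2A_i=B^i$. We let $L\to\infty$. All $o(1)$ terms below are uniform over unit vectors $\theta$.

Let $I_i=[t_i,t_{i+1})$ for $0\le i<d$, let $I_d=[t_d,T]$, and put $p_i=\omega(I_i)$. For $t\in I_i$ we have $h_j(t)=t$ if $j>i$, and $h_j(t)=(1+O(1/L))\sigma t$ if $j<i$. Hence $p_0\to2^d\beta/\alpha$, and for $i\ge1$,
$$p_i=(1+o(1))\,2^d\beta\sigma^{i-1}\int_{t_i}^{L^2t_i}\big((1-\sigma)t_i+\sigma t\big)t^{-\alpha-2}\,dt=(1+o(1))\frac{A_i}{1+\alpha}.$$
Here the atom contributes only $O(\sigma^dT^{-\alpha})=o(A_d)$ to $p_d$. In particular $r:=\max_i\sqrt{p_i/p_{i-1}}\to0$.

Let $a_i$ be the value of $\langle\theta,v(t)\rangle$ on $I_i$, so that $a_i-a_{i-1}=b_i\theta_i$. The inequality $(a_i-a_{i-1})^2\le(1+r)a_i^2+(1+1/r)a_{i-1}^2$ gives
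$$\sum_{i=1}^dp_ib_i^2\theta_i^2\le(1+r)^2\sum_{i=0}^dp_ia_i^2.$$
Therefore
$$\int\langle\theta,v\rangle^2\,d\omega\ge\sum_j\frac{B^j\theta_j^2}{1+\alpha}-o(1).$$

The measure $\rho_i$ has total mass $(1+o(1))b_i^2A_i/(2t_i^2)$ and is invariant under sign changes of the coordinates. Thus
$$\int\langle\theta,y\rangle^2\,d\rho_i\le\rho_i(\mathbb R^d)\sum_j\theta_j^2h_j(t_i)^2=\frac{B^i}2\sum_{j\ge i}\theta_j^2+o(1).$$
Using $\sum_{i\le j}B^i\le B^{j+1}/(B-1)$, we obtain
$$\theta^{\mathsf T}M\theta\ge\left(\frac1{1+\alpha}-\frac B{2(B-1)}\right)\sum_jB^j\theta_j^2-o(1).$$
By (3), this is positive for large $L$. □

Fix such parameters from now on. For $\eta\ge0$ write $w=z+\eta u\bar b$ and set
$$W_\eta(u,z)=\max\Big\{1,\ \max_i|w_i|,\ \max_i\Big(t_i+\frac{|w_i-\eta ub_i|-t_i}{\sigma}\Big)\Big\}$$
when this is at most $T$, and $W_\eta(u,z)=\infty$ otherwise. This function is even and convex on $\mathbb R^n$. The function $W_0$ depends only on $z$, and its sublevel sets in $\mathbb R^d$ are the boxes $K_t$.

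**Lemma 7.** *Fix $R_0>0$. As $\eta\to0$, uniformly for $\|\theta\|\le R_0$ and $0\le s\le1$,*
$$\int_{S(\theta,s)}W_\eta^{-\beta}=2s\,\omega([1,T])+\eta^2\Big(2s\,\theta^{\mathsf T}M\theta-\tfrac23s^3\rho(\mathbb R^d)\Big)+O(\eta^3).$$

*Proof.* The integral equals $\int\mathrm{vol}(E_t\cap S(\theta,s))\,d\nu(t)$, where $E_t=\{W_\eta\le t\}$ is defined by
$$|w_i|\le t,\qquad |w_i-\eta ub_i|\le t_i+\sigma(t-t_i)\qquad(1\le i\le d).$$
For each $t$, use the volume preserving coordinates $(u,y)$ with $y=z-\eta uv(t)$. The slab becomes
$$\big|u(1+\eta\langle\theta,v(t)\rangle)+\langle\theta,y\rangle\big|\le s.\tag{4}$$

For each $i$, keep only the first constraint if $t<t_i$ and only the second if $t\ge t_i$. The kept constraints say that $y\in K_t$. Together with (4) they imply $u=O(1)$, and they define a set of volume $2s\,\mathrm{vol}(K_t)/(1+\eta\langle\theta,v(t)\rangle)$. Since $\int v\,d\omega=0$, the $\nu$-integral of this volume is
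$$2s\,\omega([1,T])+2s\eta^2\int\langle\theta,v\rangle^2\,d\omega+O(\eta^3).\tag{5}$$

The omitted constraint for $i$ is
$$|y_i\mp\eta ub_i|\le h_i(t)+(1-\sigma)|t-t_i|,$$
with the minus sign for $t<t_i$ and the plus sign otherwise. It removes from $K_t$ a layer of thickness
$$\Delta_i(t,u)=\big(\eta|u|b_i-(1-\sigma)|t-t_i|\big)_+$$
along one of the two facets orthogonal to $e_i$. For fixed $u$, the facet switches as $t$ crosses $t_i$. The thickness is $O(\eta)$ and vanishes unless $|t-t_i|=O(\eta)$. So for small $\eta$ at most one $i$ is active for each $t$, and the layers have total measure $O(\eta^2)$ in $(t,u,y)$.

To each point $y$ of a layer associate the point $y'$ of the corresponding facet of $K_{t_i}$ given by $y_j'=y_jh_j(t_i)/h_j(t)$ for $j\ne i$. Then $y'-y=O(\eta)$. We make three changes:

1. Use the $y_j'$ as variables in place of the $y_j$, and drop the Jacobian.
2. Replace the density of $\nu$ by its value at $t_i$.
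3. Replace (4) by $|u+\langle\theta,y'\rangle|\le s$.

The first two multiply the integrand by $1+O(\eta)$. For given $y'$, the third affects only a set of values of $u$ of length $O(\eta)$. Each change therefore costs $O(\eta^3)$.

The integral of $\Delta_i(t,u)\,dt$ on either side of $t_i$ is $\eta^2u^2b_i^2/(2(1-\sigma))$. Hence the layers remove
$$\eta^2\int\int_{|u+\langle\theta,y'\rangle|\le s}u^2\,du\,d\rho(y')+O(\eta^3)$$
from (5). The claim follows from
$$\int_{|u+a|\le s}u^2\,du=\tfrac23s^3+2sa^2.\tag{6}$$
□

## 5 A distribution with many almost optimal halfspaces

In this section we spend the gain on strong convexity, so that the two effects cancel to second order. Fix $q\in(1/2,1)$. Put $s_0=2q-1$, $J=[s_0/2,(1+s_0)/2]$ and
$$H(\theta,s)=\{(u,z):u+\langle\theta,z\rangle\ge s\}.$$

**Lemma 8.** *There are $C_1>0$, $r_0\in(0,1]$ and a smooth function $P$, with positive definite Hessian on the box $\Omega=[-1,1]\times[-2T,2T]^d$, such that the following holds for all small $\eta>0$. There is an even convex function $V_\eta\ge1$, infinite outside $\Omega$, such that $Z=\int V_\eta^{-\beta}\ge1$ and the distribution $\mu$ with density $V_\eta^{-\beta}/Z$ satisfies:*

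1. *$V_\eta=1+\eta^2P$ on $[-1,1]\times[-1/2,1/2]^d$.*
2. *$D(s):=\mu(H(0,s))$ tends to $(1-s)/2$ as $\eta\to0$, uniformly for $s\in J$.*
3. *$\mu(H(\theta,s))\ge D(s)-C_1\eta^3$ for all $s\in J$ and $\theta\in\mathbb R^d$.*
4. *$\mu(H(\theta,s))\le D(s)+C_1\eta^3$ for all $s\in J$ and $\|\theta\|\le r_0$.*

*Proof.* As $g$ ranges over smooth, even, positive functions on $\mathbb R^d$, the matrices
$$\beta\int zz^{\mathsf T}g(z)W_0(z)^{-\beta-1}\,dz$$
form a convex cone. Concentrating $g$ near $\pm z$ shows that its closure contains $zz^{\mathsf T}$ for all $z\in(-1,1)^d$, and hence all positive semidefinite matrices. A convex set in finite dimension contains the interior of its closure. By Lemma 6, we can therefore fix $g$ for which this matrix equals $M$.

Let $P(u,z)=u^2g(z)+C_0\|z\|^2$. On $\Omega$, the entry $\partial_u^2P=2g$ is bounded below by a positive constant. Its Schur complement in the Hessian is $2C_0I+O(1)$. So the Hessian is positive definite on $\Omega$ for a large constant $C_0$.

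Put $F=(W_\eta+\eta^2P)^{-\beta}$ on all of $\mathbb R^n$. Put $V_\eta=W_\eta+\eta^2P$ for $|u|\le1$, and $V_\eta=\infty$ otherwise. For small $\eta$ the domain of $V_\eta$ lies in $\Omega$, so $V_\eta$ is convex. Part 1 holds because $W_\eta=1$ on the indicated set.

Let $R_0\ge1$ be a constant, $\|\theta\|\le R_0$ and $0\le s\le1$. The slab $S(\theta,s)$ meets the domains of $W_\eta$ and $W_0$ only where $u=O(1)$. In that range the two domains differ by volume $O(\eta)$, and $W_\eta-W_0=O(\eta)$ on their intersection. Thus
$$\int_{S(\theta,s)}F=\int_{S(\theta,s)}W_\eta^{-\beta}-\beta\eta^2\int_{S(\theta,s)}PW_0^{-\beta-1}+O(\eta^3).$$
By (6) and the choice of $g$, the subtracted term is $2s\eta^2\theta^{\mathsf T}M\theta$ plus a quantity independent of $\theta$. Lemma 7 now gives
$$\int_{S(\theta,s)}F=\int_{S(0,s)}F+O(\eta^3),\qquad\int_{S(0,s)}F=2s\,\omega([1,T])+O(\eta^2).\tag{7}$$
The second formula proves part 2. It also proves $Z\ge1$, since $\omega([1,T])\ge2^d$.

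By symmetry, $\mu(H(\theta,s))=(1-\mu(S(\theta,s)))/2$. We have $V_\eta^{-\beta}\le F$, with equality when $|u|\le1$. So (7) proves part 3 for $\|\theta\|\le R_0$.

For $\|\theta\|>R_0$ the slab has width at most $2/R_0$, while $\mu$ has density at most $1$ and is supported in $\Omega$. Choose $R_0$, independently of $\eta$, so that such slabs have measure at most $s_0/4$. For small $\eta$ and $s\in J$ this is less than $\mu(S(0,s))$, which completes part 3.

Finally let $r_0=(1-s_0)/(4T\sqrt d)$. Suppose $\|\theta\|\le r_0$, $s\in J$ and $\eta$ is small. Every point of $S(\theta,s)$ with $F>0$ has $\|z\|_\infty\le2T$, and hence $|u|\le1$. So $V_\eta^{-\beta}=F$ on this slab, and (7) proves part 4. □

## 6 Statistical query lower bound for $\beta<n$

We now break the tie in favor of a hidden halfspace.

**Theorem 9.** *Let $n\ge2$, $0<\beta<n$ and $q\in(1/2,1)$. There are $R,\epsilon_0>0$, depending only on $n,\beta,q$, such that the following holds for $0<\epsilon<\epsilon_0$. Suppose a statistical query algorithm with $m$ queries of tolerance $\tau$ solves the $\epsilon$-weak membership problem for $\Phi_qX$ for every $R$-conditioned $X\in\mathcal C_{n,\beta}$. Then*
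$$m\ge\tau^2\epsilon^{-n/9}.$$

*Proof.* The classes are nested, so we may assume $\beta>n-1$. Let $\lambda$ be large and put
$$\eta=c_1\lambda^{-3},\qquad\gamma=c_2\eta^2\lambda^{-2}.$$
We will choose the constant $c_2$ first and $c_1$ afterwards. Take $\mu$ from Lemma 8. Let $s\in J$, also to be chosen, and let $x=(s,0)$.

*The perturbations.* Let $a=\min\{s_0,1-s_0\}/4$. Fix a smooth even function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near the origin and has compact support in the open centered ball of radius $a$. Let
$$\mathcal K=\{k\in\mathbb Z^d:2\pi\|k\|\le r_0\lambda\}.$$
For $k\in\mathcal K$ put $\theta_k=2\pi k/\lambda$ and
$$\psi_k(u,z)=\chi(u-s,z)\sin\big(\lambda(u-s+\langle\theta_k,z\rangle)\big),$$
$$f_k(u,z)=V_\eta(u,z)^{-\beta}-\gamma\psi_k(u,z)-\gamma\psi_k(-u,-z).$$
The function $\psi_k$ is odd about $x$, so $\int f_k=Z$.

The balls of radius $a$ about $\pm x$ lie in the set of Lemma 8(1). On them, $V_\eta^{-\beta}$ is at least $1/2$ and has bounded $C^2$ norm, while the perturbation has $C^2$ norm $O(\gamma\lambda^2)$. Hence $f_k>0$ there, and
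$$\nabla^2\big(f_k^{-1/\beta}\big)=\eta^2\nabla^2P+O(c_2\eta^2).$$
Fix $c_2$ small enough that this is positive definite. Outside compact subsets of the two open balls, $f_k^{-1/\beta}=V_\eta$. So $f_k^{-1/\beta}$ is locally convex on a convex domain, and hence convex.

It follows that the distribution $\mu_k$ with density $f_k/Z$ belongs to $\mathcal C_{n,\beta}$. The distributions $\mu$ and $\mu_k$ are supported in $\Omega$ and have density at most $2$, so they are $R$-conditioned for a constant $R$.

*The gap in depth.* Let $G(t)=\int\chi(t-\langle\theta_k,z\rangle,z)\,dz$. Two integrations by parts give
$$\int_{H(\theta_k,s)}\psi_k=\int_0^\infty G(t)\sin(\lambda t)\,dt=\frac{G(0)}\lambda+O(\lambda^{-2}).$$
Since $\|\theta_k\|\le1$, the error term is uniform and $G(0)$ is at least a positive constant. The ball about $-x$ does not meet $H(\theta_k,s)$, and $Z\le\mathrm{vol}(\Omega)$. Therefore
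$$\mu_k(H(\theta_k,s))\le\mu(H(\theta_k,s))-\Delta,\qquad\Delta=c_3\eta^2\lambda^{-3},$$
where $c_3>0$ does not depend on $c_1$, $s$ or $k$.

Choose $c_1=c_3/(6C_1)$, so that $C_1\eta^3=\Delta/6$. By Lemma 8(2) and the continuity of $D$, there is a rational $s\in J$ with
$$\Delta/3<D(s)-(1-q)<2\Delta/3.$$
Formula (2) and parts 3 and 4 of Lemma 8 give
$$\mathrm{HD}(x;\mu)>1-q+\Delta/6,\qquad\mathrm{HD}(x;\mu_k)<1-q-\Delta/6.$$
The number $\Delta/(6R)$ is a constant times $\lambda^{-9}$. Choose $\lambda$ so that it equals $\epsilon$. By (1) and the Lipschitz property of depth, $x\in(\Phi_q\mu)_{-\epsilon}$ and $x\notin(\Phi_q\mu_k)_\epsilon$. So on input $x$ the algorithm must distinguish $\mu$ from every $\mu_k$.

*The number of queries.* For a query $\phi$ let
$$A(z)=\int\big(\phi(u,z)+\phi(-u,-z)\big)\chi(u-s,z)e^{i\lambda(u-s)}\,du.$$
This function is supported in $[-1/2,1/2]^d$ and satisfies $|A|\le2$. Moreover,
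$$|\mathbb E_{\mu_k}\phi-\mathbb E_\mu\phi|\le\gamma\left|\int A(z)e^{2\pi i\langle k,z\rangle}\,dz\right|.$$
By Bessel's inequality, the left side exceeds $\tau$ for at most $4\gamma^2/\tau^2$ values of $k$.

Answer each query with $\mathbb E_\mu\phi$ whenever that answer is valid. For any fixed random bits, the runs on $\mu$ and on $\mu_k$ then coincide for all but $4m\gamma^2/\tau^2$ values of $k$. For uniformly random $k\in\mathcal K$, the algorithm therefore errs on $\mu_k$ with probability at least $2/3-4m\gamma^2/(\tau^2|\mathcal K|)$. This is at most $1/3$, so for a constant $c>0$,
$$m\ge\frac{\tau^2|\mathcal K|}{12\gamma^2}\ge c\,\tau^2\lambda^{n+15}.$$
For small $\epsilon$ this exceeds $\tau^2\epsilon^{-n/9}$. □

In particular, for any choice of exponents $\beta(n)<n$, the quantities $m$ and $1/\tau$ cannot both be bounded by a fixed power of $1/\epsilon$ times an arbitrary function of $n$, $q$ and $R$. The obstacle is computational. For fixed $n,\beta,q$, uniform convergence over halfspaces distinguishes the distributions above using $O(\epsilon^{-2}\log(1/\epsilon))$ samples.

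## 7 Lifting of Gaussian mixtures

In this section we show that a mixture of centered Gaussians is approximately a marginal of a distribution in $\mathcal C_{n,\beta}$, and that passing to this marginal preserves depth. The difference $n-\beta$ stays fixed while $n$ is taken as large as we like.

**Lemma 10.** *Let $G$ be the uniform mixture of $N(0,\Sigma_1),\dots,N(0,\Sigma_k)$ on $\mathbb R^d$, where $S^{-1}I\preceq\Sigma_j\preceq SI$. Let $0<\zeta<1/2$. There is an integer $D=\mathrm{poly}(d,k,S,1/\zeta)$ with the following property. For every integer $\beta\ge D$ and $n=\beta+D+d+1$, there is an explicit $\mathrm{poly}(n)$-conditioned distribution $\mu\in\mathcal C_{n,\beta}$ such that*
$$|\mathrm{HD}((x,0);\mu)-\mathrm{HD}(x;G)|\le3\zeta\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Write the density of $N(0,\Sigma_j)$ as $e^{-\varphi_j}$. Take a nonnegative, piecewise polynomial, $C^2$ partition of unity $\pi_1,\dots,\pi_k$ on $[1,2]$ such that each $\pi_j$ equals $1$ on an interval of length $(1-\zeta)/k$. Its first two derivatives can be bounded by $\mathrm{poly}(k/\zeta)$. Put
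$$\varphi(x,t)=\sum_j\pi_j(t)\varphi_j(x).$$

Let $E$ be the centered ball of radius $\sqrt{dS/\zeta}$. By Markov's inequality, every centered Gaussian with covariance at most $SI$ gives $E$ mass at least $1-\zeta$. Choose an integer $\Lambda=\mathrm{poly}(d,k,S,1/\zeta)$ that is at least $S$ and $1/\zeta$, and that bounds the norms of the gradient and Hessian of $\varphi$ on $E\times[1,2]$. Set
$$D=56\Lambda^3,\qquad N=\beta+D+1,\qquad K=\frac{N-1}\beta\in(1,2],\qquad U(x,t)=t^Ke^{\varphi(x,t)/\beta}.$$

We claim that $U$ is convex on $E\times[1,2]$. Differentiate along a line with velocity $(v,r)$. Using $\beta(K-1)=D$ and $\nabla_x^2\varphi\succeq I/\Lambda$, we get
$$\begin{aligned}\frac{\beta U''}U&=\frac{KDr^2}{t^2}+\varphi''+\frac{2Kr\varphi'}t+\frac{(\varphi')^2}\beta\\&\ge\frac{\|v\|^2}\Lambda-6\Lambda\|v\||r|+\Big(\frac D4-5\Lambda\Big)r^2.\end{aligned}$$
This is nonnegative because $D/4-5\Lambda\ge9\Lambda^3$. Also $U$ increases in $t$, because $\beta\,\partial_t\log U\ge D/2-\Lambda>0$. It follows that
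$$V(x,y)=U(x,t(y)),\qquad t(y)=\max\{1,\|y\|_\infty\},$$
is even and convex on $E\times[-2,2]^N$. Extend it by $\infty$. Let $(X,Y)\sim\mu$ have density proportional to $V^{-\beta}=t^{-(N-1)}e^{-\varphi}$.

The factor $t^{-(N-1)}$ cancels the volume element $N2^Nt^{N-1}\,dt$ of the cubes. Hence the law of $(X,t(Y))$ is proportional to
$$\mathbb 1_E(x)\,e^{-\varphi(x,t)}\,dx\,\big(dt+\tfrac1N\delta_1\big).\tag{8}$$
Hölder's inequality gives $\int e^{-\varphi(x,t)}dx\le1$, so (8) has total mass at most $1+\zeta$. Its $x$-marginal dominates $1-\zeta$ times the law of $G$ restricted to $E$. Thus the total variation distance between $X$ and $G$ is at most $1-(1-\zeta)^2/(1+\zeta)\le3\zeta$.

Given $Y$, the vector $X$ is a centered Gaussian conditioned on $E$. So for $\theta\neq0$ the variable $\langle X,\theta\rangle$ has an even log-concave conditional density. Shifting it cannot increase the probability of $[-1,1]$, which gives
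$$\mathbb P(|\langle X,\theta\rangle+\langle Y,\theta'\rangle|\le1)\le\mathbb P(|\langle X,\theta\rangle|\le1).$$
By (2), $\mathrm{HD}((x,0);\mu)=\mathrm{HD}(x;X)$. This proves the estimate on depth.

It remains to check the conditioning. The support has radius $\mathrm{poly}(n)$. Let $(\theta,\theta')$ be a unit vector. If $\|\theta\|\ge1/2$, then given $Y$ the density of $\langle X,\theta\rangle$ is at most $2\sqrt S$. Otherwise $\|\theta'\|_\infty\ge1/(2\sqrt N)$. Given $X$, the vector $Y$ is a mixture of uniform distributions on cubes $[-t,t]^N$ with $t\ge1$, since $U$ increases in $t$. So the conditional density of $\langle Y,\theta'\rangle$ is at most $\sqrt N$. □

Here *explicit* means that $\mu$ is specified by the formula for $V$, with rational matrices $\Sigma_j$ and with the dimension in unary. By (8), one can also sample from $\mu$ efficiently by rejection from Gaussians.

## 8 NP-hardness for $\beta=n-n^\delta$

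In this section we encode set cover in a Gaussian mixture and lift it. We use the following result.

**Theorem 11** ([BGLR93], in the form used in [ABSS97])**.** *For every constant $C>1$ the following problem is NP-hard. Given subsets $S_1,\dots,S_\ell$ of a finite set and a positive integer $h\le\ell$, distinguish the case where $h$ of the subsets form a partition from the case where every cover uses at least $Ch$ of them.*

**Theorem 12.** *Fix $\delta\in(0,1)$ and $\xi\in(0,1/4)$. There is $c>0$ such that, given an explicit $\mathrm{poly}(n)$-conditioned $X\in\mathcal C_{n,n-n^\delta}$ and a point $x$, it is NP-hard to distinguish between*
$$\mathrm{HD}(x;X)\le\xi\qquad\text{and}\qquad\mathrm{HD}(n^cx;X)\ge\tfrac12-\xi.$$
*Moreover, there is $C'=C'(\xi)$ such that, under the Exponential Time Hypothesis, no deterministic polynomial time algorithm distinguishes $\mathrm{HD}(x;X)\le\xi$ from $\mathrm{HD}(x;X)\ge1/2-\xi$ for explicit $X\in\mathcal C_{n,\beta}$ with $\beta\ge n-(\log n)^{C'}$.*

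*Proof.* Let $\zeta\le\xi/4$ be the reciprocal of an integer. Take an instance of Theorem 11 with $C=2/\zeta^2$, and let $A\ge3$ be its size. Choose a prime $p\in[\ell/\zeta,2\ell/\zeta]$. For $a,b$ independent and uniform in $\{0,\dots,p-1\}$ let
$$I=\{i\le\ell:(ai+b\bmod p)<\lfloor\zeta p/h\rfloor\}.$$
The events $i\in I$ are pairwise independent, and each has probability between $\zeta/(2h)$ and $\zeta/h$.

Put $L=2\ell A/\zeta$. For each of the $p^2$ choices of $(a,b)$, define a covariance matrix on $\mathbb R^{\ell+1}$ by
$$\theta^{\mathsf T}\Sigma_{a,b}\theta=\frac{\zeta\|\theta\|^2}{\ell+1}+L^2\sum_e\Big(\theta_0-\sum_{i:e\in S_i}\theta_i\Big)^2+L^2\sum_{i\in I}\theta_i^2,$$
where $e$ runs over the ground set. Let $G$ be the uniform mixture of the corresponding centered Gaussians.

Suppose $h$ of the sets form a partition. Let $\theta_0=1$, and let $(\theta_1,\dots,\theta_\ell)$ be the indicator vector of the partition. With probability at least $1-\zeta$, the set $I$ misses the partition, and then $\theta^{\mathsf T}\Sigma_{a,b}\theta\le\zeta$. Hence $\mathbb P(|\langle G,\theta\rangle|>1)\le2\zeta$. By (2), $\mathrm{HD}(e_0;G)\le\zeta$.

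Suppose instead that every cover uses at least $Ch$ sets. Take any $\theta$ with $\theta_0=1$.

- If $\sum_{i:e\in S_i}\theta_i<1/2$ for some $e$, then $\theta^{\mathsf T}\Sigma_{a,b}\theta\ge L^2/4$ for all $a,b$.
- Otherwise the indices with $\theta_i\ge1/(2\ell)$ form a cover. The expected number of them in $I$ is at least $C\zeta/2=1/\zeta$. By Chebyshev's inequality, $I$ misses them all with probability at most $\zeta$.

In both cases the standard deviation along $\theta$ is at least $L/(2\ell)=A/\zeta$ for at least a $1-\zeta$ fraction of the components. Hence $\mathbb P(|\langle G,\theta\rangle|\le A)\le2\zeta$. By (2), $\mathrm{HD}(Ae_0;G)\ge1/2-\zeta$.

Apply Lemma 10 and take $x=(e_0,0)$. The two depths change by at most $3\zeta$. Moreover, $n-\beta=D+\ell+2\le A^{j}$ for a constant integer $j$, and any $n\ge2A^j$ is allowed. Choosing $n=A^{\lceil2j/\delta\rceil}$ proves the first claim with $c=1/\lceil2j/\delta\rceil$.

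For the second claim, start from a 3SAT formula with $r$ variables, so that $A\le\mathrm{poly}(r)$. For large $r$ choose $n=2^{\lceil\sqrt r\rceil}$. Then $n-\beta\le(\log n)^{C'}$, and $\mathrm{HD}(x;X)\ge\mathrm{HD}(Ax;X)$ by (2). A polynomial time algorithm would decide satisfiability in time $2^{O(\sqrt r)}$. □

**Corollary 13.** *Fix $q\in(1/2,1)$ and $\delta\in(0,1)$. For explicit $\mathrm{poly}(n)$-conditioned $X\in\mathcal C_{n,n-n^\delta}$ and some $c>0$, it is NP-hard to distinguish $x\notin\Phi_qX$ from $n^cx\in\Phi_qX$. The $\epsilon$-weak membership problem for $\Phi_qX$ is NP-hard with $\epsilon=1/\mathrm{poly}(n)$.*

*Proof.* For the first claim, apply Theorem 12 with $\xi<\min\{1-q,q-1/2\}$ and use (1).

The body $K=\Phi_qX$ contains a centered ball of radius $r=1/\mathrm{poly}(n)$. Let $\epsilon=r/3$. If $x\notin K$, then $2x\notin K_\epsilon$, since $K_\epsilon\subseteq2K$. If $n^cx\in K$, then $3x\in K$, and $2x\in K_{-\epsilon}$ by convexity. So one weak membership query at $2x$ separates the cases. □

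## A The case $\beta\ge n$

We verify that Theorem 9 does not extend to $\beta=n$. The lower bounds do not use this appendix. The first lemma combines the classical curvature computation for floating surfaces with the one-dimensional transport argument behind Borell's inequalities; compare [Bor75, MR91, Bob10].

**Lemma 14.** *If $X\in\mathcal C_{n,n}$ and $q\in(1/2,1)$, then $h(\theta)=Q_q(\langle X,\theta\rangle)$ is convex.*

*Proof.* Two-dimensional marginals of $X$ belong to $\mathcal C_{2,2}$ [Bor75], so assume $n=2$. Approximate $V$ by an even, smooth, Lipschitz convex function plus a small multiple of $\|\cdot\|^4$. The densities converge in $L^1$, so the quantiles converge. We may thus assume that the density $f=V^{-2}$ is smooth and positive, and that $f$ and $\nabla f$ are $O(\|\cdot\|^{-8})$ at infinity.

Now $h$ is positively homogeneous, and it is positive and $C^2$ away from the origin. It suffices to show $\partial_v^2h(\theta)\ge0$ when $\theta,v\neq0$ and $\partial_vh(\theta)=0$. After a linear change of variables, $\theta=e_1$ and $v=e_2$.

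Put $s=h(e_1)$ and $m(x)=\int y^2f(x,y)\,dy$. Differentiating $\mathbb P(X_1+tX_2\le h(1,t))=q$ once and twice at $t=0$ gives
$$\int yf(s,y)\,dy=0,\qquad\partial_2^2h(e_1)\int f(s,y)\,dy=-m'(s).$$

Let $g=yf$ on $\{y>0\}$. By the first identity and evenness, $g(s,\cdot)$ and $g(-s,\cdot)$ have the same integral $k$. For $0<r<k$ define $y_\pm(r)$ by $\int_0^{y_\pm(r)}g(\pm s,y)\,dy=r$. For $\lambda\in[0,1]$ put $x=(2\lambda-1)s$ and $y_\lambda=\lambda y_++(1-\lambda)y_-$.

The function $1/g=V^2/y$ is convex, so $g(x,y_\lambda)y_\lambda'\ge1$. Therefore
$$\int_0^\infty y^2f(x,y)\,dy\ge\int_0^ky_\lambda\,dr=\lambda\int_0^\infty y^2f(s,y)\,dy+(1-\lambda)\int_0^\infty y^2f(-s,y)\,dy.$$
The same holds on $\{y<0\}$. Since $m(-s)=m(s)$, adding the two inequalities gives $m(x)\ge m(s)$ for $|x|\le s$. Hence $m'(s)\le0$. □

**Proposition 15.** *Let $X\in\mathcal C_{n,n}$ satisfy $Q_{(1+q)/2}(\langle X,\theta\rangle)\le R$ for all unit $\theta$. Given $R$, a statistical query algorithm solves the $\epsilon$-weak membership problem for $\Phi_qX$ with the number of queries and the inverse tolerance both polynomial in $n$, $R/\epsilon$ and $1/(1-q)$.*

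*Proof.* One-dimensional marginals are even and unimodal, so $p\mapsto Q_p(\langle X,\theta\rangle)$ is convex on $[1/2,1)$ and odd about $1/2$. For unit $\theta$ it is therefore $4R/(1-q)$-Lipschitz within distance $(1-q)/4$ of $q$. For $\tau\le(1-q)/4$, bisection with halfspace queries evaluates $h(\theta)$ with error $O(R\tau/(1-q))$.

We may assume $\|x\|\le R$, since otherwise $x\notin\Phi_qX$. By Lemma 14, $h$ is the support function of $\Phi_qX$. The distance from $x$ to $\Phi_qX$ is then the maximum over the unit ball of the concave $2R$-Lipschitz function $F(\theta)=\langle x,\theta\rangle-h(\theta)$.

For $w$ uniform on the sphere, $(n/r)F(\theta+rw)w$ is an unbiased estimate of the gradient of the average of $F$ over the ball of radius $r$ about $\theta$ [FKM05]. An evaluation error $e$ adds bias at most $ne/r$. Take $r$ to be a small multiple of $\epsilon/R$, and $e$ a small multiple of $\epsilon r/n$. Projected stochastic gradient ascent then finds the maximum to within $\epsilon/3$, with probability at least $2/3$, in polynomially many steps. Assert $x\in(\Phi_qX)_\epsilon$ if the estimate is at most $\epsilon/2$, and $x\notin(\Phi_qX)_{-\epsilon}$ otherwise. □

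The quantile evaluation in this proof works for every $\beta>0$. For $R$-conditioned $X$, the quantile function is $R$-Lipschitz in $\theta$ and $\Phi_qX$ contains a fixed ball. So for fixed $n,q,R$, testing a net of directions solves weak membership with $O(\epsilon^{-(n-1)}\log(1/\epsilon))$ queries of tolerance proportional to $\epsilon$. This is the exhaustive search that Theorem 9 matches up to a constant factor in the exponent.
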